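# Submodular Welfare Maximization with Online Bidders: The Optimal Randomized Ratio Is Above 1/2 and at Most 17/32

Claude

*Autonomous unpublished manuscript*

In submodular welfare maximization (SWM) with online bidders, the items are known in advance, bidders with monotone submodular valuations arrive in adversarial order, and an item may be moved from an earlier bidder to the current one at no charge. Korula, Mirrokni and Yan introduced this problem in connection with display advertising. They obtained the competitive ratio $1-\frac1e-o(1)$ when every item is in large supply, and $\frac12$ in general. It is natural to ask whether $\frac12$ can be beaten without large supply, and whether $1-\frac1e$ can be reached.

We answer both questions for randomized algorithms with unrestricted computation, facing an oblivious adversary. Our main result is that a $(\frac12+\varepsilon)$-competitive algorithm exists for all monotone submodular valuations, for an absolute constant $\varepsilon>0$. The proof is nonconstructive, and its $\varepsilon$ is extremely small. We also show that no algorithm is better than $\frac{17}{32}$-competitive, even for coverage valuations.

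## 1. INTRODUCTION

A publisher who fills a web page with ads chooses a set of advertisers, and the value of the page depends on the whole set. Each advertiser's contract counts only its best impressions, so a later page can displace an earlier one. Korula et al. [2012] abstracted this situation as *SWM with online bidders*, in which pages are bidders and advertisers are items. See also the journal version [Devanur et al. 2016].

Their algorithm has ratio $1-\frac1e-o(1)$ if each item has many copies and each bidder can use only a few. With one copy of each item, it is a greedy algorithm with ratio $\frac12$. The same gap arises in edge-weighted matching with free disposal, whose algorithms apply to unit-demand bidders. There $\frac12$ was beaten by Fahrbach et al. [2022], and the best ratio is now $0.6$ [Farhadi and Hajiaghayi 2026]. For general submodular bidders, to our knowledge, $\frac12$ has remained the best guarantee and $1-\frac1e$ has not been ruled out.

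### 1.1. Problems and Results

There are $m$ items, with one copy of each. Bidders $1,\dots,n$ arrive one at a time, and $n$ is unknown. Bidder $i$ reveals a monotone submodular function $f_i$ with $f_i(\emptyset)=0$, and the algorithm assigns her any set of items. Each item ends with the last bidder to whom it was assigned. The welfare is $\sum_i f_i(S_i)$, where $S_i$ is the set that bidder $i$ holds at the end. An algorithm is *$c$-competitive* if, on every instance fixed in advance, its expected welfare is at least $c$ times the offline optimum OPT.

In Section 3 we prove our main result: **there is a randomized $(\frac12+\varepsilon)$-competitive algorithm, where $\varepsilon>0$ is an absolute constant** (Theorem 3.1). The algorithm comes from the minimax theorem. We do not bound its running time or number of queries, and we do not compute $\varepsilon$.

In Section 4 we show that the improvement cannot be large: **no randomized algorithm is better than $\frac{17}{32}=0.53125$-competitive, even for coverage valuations** (Theorem 4.1). This bound needs no complexity assumption. So the supply assumption behind the $1-\frac1e$ guarantee cannot be removed, and submodular bidders are strictly harder than unit-demand bidders. The exact optimum in $(\frac12,\frac{17}{32}]$ remains open.

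### 1.2. Algorithm and Technique

Our algorithms split a bidder's value into bids on items. The price of an item is its highest bid so far. By the minimax theorem, we may assume that the instance comes from a known distribution. A bidder can then sample her part of the optimum from its conditional distribution and bid accordingly, which gives ratio $\frac12$. Any expected improvement on this sample, evaluated at the current prices, gives a better ratio. We call such an improvement *surplus*.

A bidder can seek surplus by dropping expensive items from her sample and replacing them with cheap items from further samples. We do not show that any single rule of this kind always works. Instead we assume that no algorithm has surplus, and test this assumption on three algorithms in turn.

(1) The first algorithm deliberately raises the prices of a random half of the cheap items. Later bidders gain if the other half can replace them. So cheap items must be poor substitutes for each other, and together they must have large value.

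(2) The second algorithm uses this value to replace items on which earlier bidders have bid high. It can fail only if those same bidders have also bid on the replacements.

(3) In the third algorithm, a few bidders refrain from bidding on cheap items. Submodularity lets them recover almost all of their loss. By (2), the items they leave are the ones that later bidders need. This yields surplus, a contradiction.

### 1.3. Related Work

Free disposal was introduced for display ads by Feldman et al. [2009]. The greedy rule with reassignment goes back to Dobzinski et al. [2005], and has ratio $\frac12$ for the larger class of XOS valuations. Chawla and Dang [2026] use it for prophet inequalities, and give a hardness result for XOS allocation with free disposal. For unit-demand bidders with values in $\{0,1\}$, our model is the lazy matching problem of Kozik and Matecki [2014], whose optimal deterministic ratio is about $0.588$. When the items arrive online and the bidders are known, no polynomial-time algorithm beats $\frac12$ unless NP = RP [Kapralov et al. 2013].

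Several of our tools have earlier sources. The use of minimax follows Yao [1977], and Kesselheim et al. [2026] develop a general minimax framework for online algorithms. Tang et al. [2022] guide online matching by conditional probabilities of the offline optimum. Feige and Vondrák [2010] combine several sampled bundles to beat $1-\frac1e$ for offline SWM with demand queries. The decomposition into price levels is from Devanur et al. [2016], and quantiles of an item's current price also appear in [Farhadi and Hajiaghayi 2026]. Our hard instance uses product valuations as in [Mirrokni et al. 2008], and hides the optimum stage by stage in the manner of Kapralov [2013].

## 2. BIDS, SURPLUS AND TRADES

### 2.1. Bidding Algorithms

For $b\in\mathbb R_+^m$, write $b(S)=\sum_{j\in S}b_j$ and $|b|=b([m])$. Let $\vee$ denote the coordinatewise maximum. The polymatroid of $f$ is $P(f)=\{b\ge0: b(S)\le f(S)\text{ for all }S\}$. We use two standard facts [Schrijver 2003].

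- For each $S$, some $b\in P(f)$ supported in $S$ has $|b|=f(S)$.
- (Augmentation.) For $g,a\in P(f)$, some $b\in P(f)$ satisfies $g\le b\le g\vee a$ and $|b|\ge|a|$.

A *bidding algorithm* chooses $b_i\in P(f_i)$ for each bidder $i$. The *prices* before she arrives are $p^i=\bigvee_{k<i}b_k$, and she is assigned the items $j$ with $b_{ij}>p^i_j$. The welfare is at least $|p^{n+1}|$.

LEMMA 2.1. *Suppose that for no $\varepsilon>0$ is there a $(\frac12+\varepsilon)$-competitive algorithm. Then there is a sequence of finitely supported distributions over instances, each with $\mathrm E[\mathrm{OPT}]=1$, on which the best online algorithm has expected welfare at most $\frac12+o(1)$.*

PROOF. Fix $c>\frac12$, and choose $m$ for which no algorithm is $c$-competitive. An algorithm specifies a distribution over subsets of $[m]$ for each history. Algorithms therefore form a compact space in the product topology, and the expected welfare on a fixed instance is continuous on this space. Hence there is a finite family of instances on which no algorithm is $c$-competitive.

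The minimax theorem gives a distribution on this family under which every algorithm has expected welfare below $c\,\mathrm E[\mathrm{OPT}]$. Rescale the values and let $c\to\frac12$. $\square$

Until the end of Section 3 we assume that such a sequence exists. The notation $o(1)$ refers to this sequence, with all other parameters fixed, and we freely discard finitely many of its terms. We pad the instances of each distribution to a common length with zero valuations. For a quantity $X$ defined for each bidder, we write
$$\langle X\rangle=\mathrm E\sum_i X_i .$$

For each instance, fix vectors $a_i^*\in P(f_i)$ with disjoint supports and $\sum_i|a_i^*|=\mathrm{OPT}$. Let $D_i$ be the distribution of $a_i^*$ given $f_1,\dots,f_i$. A *column* of bidder $i$ is a sample from $D_i$. All columns are drawn independently given the instance. The *surplus* of bidder $i$ is
$$\sum_j(b_{ij}-p^i_j)^+-\mathrm E_{a\sim D_i}\big[\,|a|-p^i(\operatorname{supp}a)\big].$$
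A bidder who simply bids a column has nonnegative expected surplus.

LEMMA 2.2. *Every bidding algorithm has total expected surplus at most $o(1)$.*

PROOF. The first terms sum to $|p^{n+1}|$. Given $f_1,\dots,f_i$, the vector $a_i^*$ has distribution $D_i$ and is independent of $p^i$. So the subtracted terms have expected sum $1-\mathrm E\sum_ip^i(\operatorname{supp}a_i^*)\ge1-\mathrm E|p^{n+1}|$. The total is at most $2\,\mathrm E|p^{n+1}|-1\le o(1)$. $\square$

### 2.2. The Reference Process

Each bidder draws a *reference column* $a_i^0$, whether or not she bids it. The *reference prices* are $r^i=\bigvee_{k<i}a^0_k$. For $y\ge 0$, let
$$x_k(j,y)=\Pr_{a\sim D_k}[a_j>y],\qquad Q_i(j,y)=\prod_{k<i}\big(1-x_k(j,y)\big).$$
Given the instance, $Q_i(j,y)$ is the probability that $r^i_j\le y$.

An *element* $e$ of a column $a$ is an item $j$ with *weight* $w_e=a_j>0$. We write $w(E)$ for the total weight of a set of elements. Since $\langle|a|\rangle=1$, the formula
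$$\widehat{\mathrm E}\,\varphi=\Big\langle\sum_ja_j\,\varphi(i,j,a_j)\Big\rangle$$
defines a probability measure $\widehat\Pr$ on tuples (instance, $i,j,w$). It picks an element in proportion to its weight. For such a tuple, put
$$Q(s)=Q_i(j,sw),\qquad \mu(s)=\sum_{k<i}x_k(j,sw).$$
Call a bidder $k<i$ *$\alpha$-recent* if $\prod_{k\le l<i}(1-x_l(j,0))\ge\alpha$. Let $\mu_{\rm old}(s,\alpha)$ be the part of the sum $\mu(s)$ that comes from bidders who are not $\alpha$-recent.

LEMMA 2.3. *For fixed $s,\alpha,\beta,\delta,t\in(0,1]$, the following hold.*

(a) $\widehat\Pr[Q(s)\le\beta]\le\beta/s$.

(b) $\widehat{\mathrm E}\,\mu(s)^2\le2/s$ *and* $\widehat{\mathrm E}\int_0^s\mu(u)\,du\le\sqrt{2s}$.

(c) $\widehat\Pr[\mu(1-\delta)<t]\le t/\delta+o(1)$.

(d) $\widehat{\mathrm E}\max_{k\le i}x_k(j,sw)=o(1)$.

(e) $\widehat{\mathrm E}\big[\mu_{\rm old}(s,\alpha)\cdot\mathbf 1\{Q(s/2)\ge2\alpha\}\big]=o(1)$.

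PROOF. Let $U$ be an independent uniform variable on $[0,1]$, and let $Z=Q(U)$. For every $\psi\ge0$,
$$\widehat{\mathrm E}\,\psi(i,j,Uw)=\Big\langle\sum_j\int_0^\infty x_i(j,y)\,\psi(i,j,y)\,dy\Big\rangle.\tag{1}$$

We first show that $\widehat\Pr[Z\le\beta]\le\beta$. Fix $(j,y)$ and omit it from the notation. Let $B_i=\mathrm E[\sum_{k\ge i}x_k\mid f_1,\dots,f_i]$. This is the conditional probability that $a^*_{kj}>y$ for some $k\ge i$, so $B_i\le1$. We prove by backward induction that
$$\mathrm E\Big[\sum_{k\ge i}x_k\mathbf 1\{Q_k\le\beta\}\ \Big|\ f_1,\dots,f_i\Big]\le\min(1,\beta/Q_i)\,B_i .$$
This is trivial if $Q_i\le\beta$. Otherwise the term $k=i$ vanishes, and induction bounds the rest by $\min(1,\beta/Q_{i+1})(B_i-x_i)$. That suffices, since $B_i-x_i\le(1-x_i)B_i$ and $Q_{i+1}=(1-x_i)Q_i$. Taking $i=1$ and using (1) gives the bound on $Z$.

If $U\le s$ then $Z\le Q(s)$, which gives (a). Also $\mu(U)\le\ln(1/Z)$, so $\widehat{\mathrm E}\,\mu(U)^2\le2$. Since $\mu$ is nonincreasing, this and the Cauchy–Schwarz inequality give (b).

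Next consider the algorithm that bids the reference columns. By (1), $\widehat{\mathrm E}Z=\mathrm E|r^{n+1}|\le\frac12+o(1)$. Hence $\int_0^1(\beta-\widehat\Pr[Z\le\beta])\,d\beta\le o(1)$. The integrand is nonnegative and the distribution function is monotone, so $\widehat\Pr[Z\le\beta]\to\beta$ for each $\beta$. If $\mu(1-\delta)<t$ and $U\ge1-\delta$, then $Z>1-t$. This gives (c).

For the last two claims, define
$$N_i(j,y)=\sum_{k\le i}\Big[x_k(j,y)^2\,Q_k(j,y)+\big(x_k(j,0)-x_k(j,y)\big)\big(1-Q_{k+1}(j,y)\big)\Big].$$
We have $\mathrm E|r^{n+1}|=\mathrm E\sum_{i,j}(a^*_{ij}-r^i_j)^+$, and also $|r^{n+1}|\ge\sum_ir^{i+1}(\operatorname{supp}a^*_i)$. Adding these and subtracting $\mathrm E\sum_i|a_i^*|=1$ gives
$$o(1)\ge2\,\mathrm E|r^{n+1}|-1\ge\mathrm E\sum_i\sum_{j\in\operatorname{supp}a_i^*}\big[r^{i+1}_j-\min(r^i_j,a^*_{ij})\big]=\mathrm E\sum_j\int_0^\infty N_n(j,y)\,dy .$$
In the last step, the two terms of $N_n$ count the levels $y$ with $a^*_{ij}>y$ and with $0<a^*_{ij}\le y$, respectively.

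At most one $i$ has $a^*_{ij}>y$. So for fixed $v>0$, formula (1) and Markov's inequality give
$$\widehat\Pr[N_i(j,Uw)\ge v]\le\sum_j\int_0^\infty\Pr[N_n(j,y)\ge v]\,dy=o(1).\tag{2}$$
Now $N_i(j,Uw)\ge Z\max_{k\le i}x_k(j,Uw)^2$. By (2) and the bound on $Z$, this maximum tends to zero in probability. Restricting to $U\le s$ gives (d).

For (e), suppose that $Q(s/2)\ge2\alpha$ and $\mu_{\rm old}(s,\alpha)\ge v$. Let $k$ be the last bidder who is not $\alpha$-recent, and let $y\in[sw/2,sw]$. Then $1-Q_{l+1}(j,y)\ge1-e^{-v}$ for all $l\ge k$. Moreover,
$$\sum_{k\le l<i}\big(x_l(j,0)-x_l(j,y)\big)\ge\prod_{k\le l<i}\big(1-x_l(j,y)\big)-\prod_{k\le l<i}\big(1-x_l(j,0)\big)\ge2\alpha-\alpha.$$
So $N_i(j,Uw)\ge\alpha(1-e^{-v})$ whenever $U\in[s/2,s]$. By (2), the variable in (e) tends to zero in probability. It is bounded by $\ln(1/\alpha)$, so (e) follows. $\square$

To treat all items on the same scale, we use quantiles of the reference prices. Each item draws one uniform variable $\zeta_j\in[0,1]$. With probabilities conditioned on the instance, let
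$$\Psi_i(y)=(1-\zeta_j)\Pr[r^i_j<y]+\zeta_j\Pr[r^i_j\le y].$$
The *rank* of $j$ at time $i$ is $\rho^i_j=\Psi_i(r^i_j)$. Given the instance, it is uniform on $[0,1]$, and it depends only on $\zeta_j$ and the reference columns before $i$. The function $\Psi_i$ is nondecreasing, and $\Psi_k\cdot\prod_{k\le l<i}(1-x_l(j,0))\le\Psi_i\le\Psi_k$ for $k<i$. Ranks therefore have the following properties.

- (R1) If $\rho^i_j<Q_i(j,y)$, then $r^i_j\le y$.
- (R2) If $k<i$ and $r^k_j=r^i_j$, then $\rho^i_j\le\rho^k_j$.
- (R3) If $k$ is $\alpha$-recent, then $\rho^k_j\le\rho^i_j/\alpha$.

### 2.3. Trades

Suppose bidder $i$ has a *primary* column, with element set $A$, and $z$ *spare* columns. Elements of different columns are regarded as distinct. On sets of these elements, define
$$F(E)=\min_{E'\subseteq E}\big[f_i(\text{items of }E')+w(E\setminus E')\big].$$
This is the convolution of a monotone submodular function with a nonnegative additive one, so it is monotone and submodular. It satisfies $F(E)\le w(E)$, with equality when $E$ lies in one column. We write $F(E\mid E')=F(E\cup E')-F(E')$.

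For $T\subseteq A$ and a set $S$ of spare elements, let
$$R(T,S)=F(S\mid A\setminus T)=F\big(S\cup(A\setminus T)\big)-w(A)+w(T).$$
This is the value that $S$ adds once $T$ has been dropped. It is monotone in both arguments, submodular in $S$, and at most $w(S)$. It is also subadditive in $T$. To see this for disjoint $T,T'$, apply submodularity to $S\cup(A\setminus T)$ and $S\cup(A\setminus T')$, and use $F(S\cup A)\ge w(A)$. The last inequality also gives
$$R(T,S)\ge w(T)-F(T\mid S).\tag{3}$$

Among the bidder's elements on each item, single out a heaviest one and call the others *duplicates*. For two columns $a,a'$, formula (1) and Lemma 2.3(d) give $\langle\sum_j\min(a_j,a'_j)\rangle=\widehat{\mathrm E}\,x_i(j,Uw)=o(1)$. So for fixed $z$, the set $\Delta$ of duplicates satisfies $\langle w(\Delta)\rangle=o(1)$.

At the start, each item is colored red or blue by a fair coin. A duplicate gets a fresh random color, and any other element gets the color of its item. The elements of one bidder thus have independent colors.

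To make the *trade* $(T,S)$, the bidder first discards all duplicates. She bids $w_e$ on each remaining $e\in A\setminus T$. She then adds the remaining elements of $S$ one at a time, and bids on each its marginal value under $F$. We call these last bids *spare bids*. All her bids are successive marginals of $F$ on distinct items, so they form a vector in $P(f_i)$.

Spare bids raise the prices for later traders. The next lemma accounts for this.

LEMMA 2.4. *Fix $z$ and $\nu\le1/z$. Suppose that each bidder determines a trade $(T,S)$ with $z$ spare columns, and numbers $q_e$ with $0\le q_e\le w_e$ for $e\in T$ and $q_e\ge r^i_j$ for $e\in S$, where $j$ is the item of $e$. Independently of these data and of the past, she is a* trader *with probability $\nu$, and in that case she makes the trade. Suppose that every non-duplicate $e$ satisfies the following.*

- *If $e\in T$, then $p^i_j\ge q_e$.*
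- *If $e\in S$, then either $q_e\ge w_e$, or all earlier bids on $j$ other than these traders' spare bids are at most $q_e$.*

*Then the total expected surplus of the traders is at least*
$$\nu\,\big\langle(1-\nu z)R(T,S)-w(T)+q(T)-q(S)\big\rangle-o(1).$$

PROOF. Let $R'$ be the sum of the spare bids in the trade, so $R'\ge R(T,S)-w(\Delta)$. Let $d^i_j$ be the largest spare bid placed on $j$ by a trader before $i$. A spare bid $b\le w_e$ gains
$$(b-p^i_j)^+\ge b-\min(p^i_j,w_e)\ge b-q_e-I_e,\qquad\text{where } I_e=\big(\min(d^i_j,w_e)-r^i_j\big)^+ .$$
In expectation, we may evaluate the subtracted term of the surplus at the primary column. The retained primary elements then contribute nonnegatively. The dropped ones lose at most $w(T)-q(T)+w(\Delta)$. It remains to show that the terms $I_e$ have expected total at most $\nu z\cdot\nu\langle R'\rangle$.

The term $I_e$ measures the levels $y$ with $r^i_j\le y<\min(d^i_j,w_e)$. Fix $(j,y)$. Condition on the instance and on the history through the first trader $k$ who places a spare bid above $y$ on $j$. The expected number of later spare elements of traders that are charged for $(j,y)$ is at most
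$$\sum_{i>k}\nu z\,x_i(j,y)\prod_{k<l<i}\big(1-x_l(j,y)\big)\le\nu z .$$
The measure of the pairs $(j,y)$ for which such a $k$ exists is at most the sum of all spare bids placed. That sum has expectation $\nu\langle R'\rangle$. $\square$

## 3. BEATING ONE HALF

THEOREM 3.1. *There is an absolute constant $\varepsilon>0$ such that SWM with online bidders and monotone submodular valuations has a randomized $(\frac12+\varepsilon)$-competitive algorithm against an oblivious adversary. No bound on its running time is claimed.*

We derive a contradiction from the sequence of Lemma 2.1. In each algorithm below, every bidder independently receives at most one role, and a bidder without a role bids her reference column. Every bidder draws the columns for all roles, whether or not she uses them.

### 3.1. Cheap Elements Have Large Value

Let $\theta\le2^{-26}$ be a power of $\frac14$. An element $e$ of bidder $i$ on item $j$ is *cheap* if
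$$\rho^i_j\le\theta\quad\text{and}\quad r^i_j\le8\theta w_e .$$
Let $G$ be the set of cheap elements in $1/\theta$ spare columns. Note that $\langle w(G)\rangle\le1$.

LEMMA 3.2. *For each fixed $\theta$ as above, $\langle F(G)\rangle\ge\kappa-o(1)$, where $\kappa=2^{-43}$.*

PROOF. Let $z=2^{-25}/\theta$. A bidder is a *raiser* with probability $\frac12$, and a trader with probability $\nu=1/(8z)$.

A raiser $k$ draws an extra column $a'$. She makes an *attempt* at level $a'_j$ on each item with $a'_j>0$ and $\rho^k_j\le\theta$. The attempt *succeeds* if $r^k_j$ and the levels of all earlier attempts on $j$ are at most $16\theta a'_j$. These definitions do not involve colors. Let $g$ be the restriction of $a'$ to the red items on which she succeeds. By augmentation, she can bid a vector $b$ with $g\le b\le g\vee a^0_k$ and $|b|\ge|a^0_k|$, and she does so.

An element is *marked* if it is cheap and an earlier attempt on its item succeeded at a level above half its weight. A trader has her reference column as primary column, and $z$ spare columns. Her set $T$ consists of the marked red primary elements, and $S$ consists of the marked blue spare elements. Let $\sigma=\langle w(T)\rangle$.

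We first show that $\sigma\ge2^{-15}\theta$. By Lemma 2.3(a), (c) and (e), the conditions
$$Q(8\theta)>\theta,\qquad Q(\tfrac14)\ge\tfrac1{32},\qquad\mu(\tfrac12)\ge\tfrac1{16},\qquad\mu_{\rm old}(\tfrac12,\tfrac1{64})\le\tfrac1{32}$$
hold together with $\widehat\Pr$-probability at least $\frac58-o(1)\ge\frac12$. Fix a tuple that satisfies them, and let $y=8\theta w$. For a $\frac1{64}$-recent bidder $k$, consider three independent events:

(i) $\rho^k_j\le\theta$, and no attempt on $j$ before $k$ has level above $y$;

(ii) $k$ is a raiser with $a'_j>w/2$;

(iii) $a^0_{lj}=0$ for all $l$ with $k\le l<i$.

Since $Q_k(j,y)\ge Q(8\theta)>\theta$, property (R1) shows that $\rho^k_j\le\theta$ forces $r^k_j\le y$. Hence (i) has probability at least
$$\theta-\sum_{l<k}\frac\theta2\,x_l(j,y)\prod_{l<l'<k}\big(1-x_{l'}(j,y)\big)\ge\frac\theta2 .$$
Under (i) and (ii), the attempt of $k$ succeeds. If (iii) also holds, the element is marked, by (R2). These triples of events are disjoint for different $k$, because $w/2>y$. The $\frac1{64}$-recent bidders contribute at least $\frac1{32}$ to $\mu(\frac12)$. So the element is marked with probability at least
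$$\frac\theta2\cdot\frac12\cdot\frac1{32}\cdot\frac1{64}=2^{-13}\theta .$$
The four conditions and the color each cost a factor $\frac12$, which gives $\sigma\ge2^{-15}\theta$.

We now compute the surplus. Traders place no spare bids on red items, so a raiser sees $p^k_j\le16\theta g_j$ on the support of $g$. Her gain is at least $|a^0_k|-p^k(\operatorname{supp}a_k^0)-16\theta|g|$. Since $\langle|g|\rangle\le\theta$, the raisers have total expected surplus at least $-16\theta^2\ge-\nu\sigma/8$.

For the traders, Lemma 2.4 applies with $q_e=w_e/2$ on $T$ and $q_e=8\theta w_e$ on $S$. Here $\langle q(S)\rangle=8\theta z\sigma\le\sigma/8$. By (3), their surplus is at least $\nu\big(\sigma/4-\langle F(T\mid S)\rangle\big)-o(1)$. Lemma 2.2 therefore gives
$$\langle F(T\mid S)\rangle\ge\sigma/8-o(1).$$
The set $T$ and the parts of $S$ in the $z$ spare columns are exchangeable. Add the parts of $S$ one at a time. By submodularity, each has expected marginal value at least $\langle F(T\mid S)\rangle$. Since $z\le1/\theta$, we obtain $\langle F(G)\rangle\ge\langle F(S)\rangle\ge z\sigma/8-o(1)\ge\kappa-o(1)$. $\square$

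### 3.2. Earlier Bidders Block Their Own Replacements

Fix the constants
$$\delta=\kappa/200,\qquad t=\kappa\delta/2,\qquad\lambda=(\delta t)^2/2 .$$
Every bidder draws an extra *source column*, and is a *source* with probability $\nu$. For an element $e$ of bidder $i$ on item $j$, let $h_e$ be the largest entry on $j$ in the source column of an earlier source, or $0$ if there is none. Let $H(\nu)$ be the set of elements with $h_e>\lambda w_e$. Ranks are independent of the sources and their columns, so Lemma 2.3(b) gives
$$\langle w(G\cap H(\nu))\rangle\le\nu\sqrt{2/\lambda},\qquad\Big\langle\sum_{e\in G}\min(h_e,\lambda w_e)\Big\rangle\le\nu\sqrt{2\lambda}=\delta t\nu.\tag{4}$$

Next let $e$ be an element of the reference column with $\mu(1-\delta)\ge t$. Each earlier source whose entry on $j$ exceeds $(1-\delta)w_e$ *claims* $e$ independently with probability $t/\mu(1-\delta)$. Let $T(\nu)$ be the set of claimed elements. The expected number of claims on $e$ is $t\nu$, so $e\in T(\nu)$ with probability between $t\nu/2$ and $t\nu$.

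If the sources bid their source columns, dropping $T(\nu)$ costs almost nothing. The next lemma finds replacements for $T(\nu)$ among the items on which the same sources have bid, even when sources are very rare.

LEMMA 3.3. *For each sufficiently small fixed $\theta$, and $\nu=\theta^3$,*
$$\big\langle R\big(T(\nu),\,G\cap H(\nu)\big)\big\rangle\ge32\,\delta t\nu-o(1).$$

PROOF. Let $\nu_\ell=\theta^{\ell/2}$ for $\ell=0,\dots,6$. Split the sources of rate $\nu_{\ell-1}$ independently and uniformly into $\theta^{-1/2}$ classes. Take the first class, with the same columns and claims, as the sources of rate $\nu_\ell$. Write $T_\ell=T(\nu_\ell)$ and $G_0=G$, and let $G_\ell=G\cap H(\nu_\ell)$ for $\ell\ge1$. We prove by induction that
$$\langle R(T_\ell,G_\ell)\rangle\ge(50-3\ell)\,\delta t\nu_\ell-o(1).$$

For $\ell=0$, add the elements of $A$ to $G$ one at a time. Write the marginal value of $e$ as $w_e-\gamma_e$, where $0\le\gamma_e\le w_e$. By submodularity,
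$$R(T_0,G)\ge\big(F(G)-\gamma(A)\big)+\gamma(T_0).$$
The first term equals $F(G\cup A)-w(A)$, so it is nonnegative. Given the instance, $A$ and $G$, each element with $\mu(1-\delta)\ge t$ lies in $T_0$ with probability at least $t/2$. By Lemmas 3.2 and 2.3(c),
$$\langle R(T_0,G)\rangle\ge\frac t2\Big(\langle F(G)\rangle-\widehat\Pr[\mu(1-\delta)<t]\Big)\ge\frac{\kappa t}4-o(1)=50\,\delta t-o(1).$$

Now let $\ell\ge1$. The set $T_{\ell-1}$ is the union of the sets claimed by the classes, and the classes are symmetric. Since $R$ is subadditive in its first argument,
$$\langle R(T_\ell,G_{\ell-1})\rangle\ge\theta^{1/2}\,\langle R(T_{\ell-1},G_{\ell-1})\rangle .$$
Let $S=G_{\ell-1}\setminus G_\ell$. Since $R$ is subadditive in its second argument, it suffices to prove that $\langle R(T_\ell,S)\rangle\le3\delta t\nu_\ell+o(1)$.

Let the sources of rate $\nu_\ell$ bid their source columns. The other classes are only simulated. With a small fixed probability $\nu'$, a bidder is a trader and makes the trade $(T_\ell,S)$. With $h_e$ referring to rate $\nu_\ell$, Lemma 2.4 applies with
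$$q_e=(1-\delta)w_e\ \text{ on }T_\ell,\qquad q_e=8\theta w_e+\min(h_e,\lambda w_e)\ \text{ on }S .$$
We have $\langle w(T_\ell)-q(T_\ell)\rangle\le\delta t\nu_\ell$. By (4) and $\langle w(G_0)\rangle\le1$, for small $\theta$,
$$\langle q(S)\rangle\le8\theta\nu_{\ell-1}\sqrt{2/\lambda}+\delta t\nu_\ell\le2\delta t\nu_\ell .$$
Lemma 2.2 gives $(1-\nu'/\theta)\langle R(T_\ell,S)\rangle\le3\delta t\nu_\ell+o(1)$. This holds for arbitrarily small fixed $\nu'$, which proves the bound. $\square$

### 3.3. Leaving the Replacements Free

We now let the sources refrain from the blocking bids. Fix the further constants
$$\alpha=\frac{(\delta t\lambda)^2}8,\qquad\eta=\frac{\delta t}8,\qquad J=\frac8{\lambda\alpha},\qquad L=\Big\lceil\frac{3J}{\eta^2}\Big\rceil .$$
Let $\theta_0$ be a power of $\frac14$ that is sufficiently small in terms of all these constants. Put $\theta_s=4^{-s}\theta_0$ for $0\le s\le L$, and $z'=\lceil2/(\eta\theta_L)\rceil$.

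A source will trade with her source column as primary column, and with $z'$ spare columns. For a given $\theta$, let $X$ be the set of her red primary elements with
$$\rho^i_j\le\theta/\alpha\quad\text{and}\quad r^i_j\le8\theta w_e/\lambda .$$
Write $r(E)$ for the sum of the reference prices of the elements of $E$. Then $\langle w(X)\rangle\le\theta/\alpha$ and $\langle r(X)\rangle\le J\theta^2$. At a suitable scale, $X$ can be replaced at very little cost.

LEMMA 3.4. *For some $\theta\in\{\theta_1,\dots,\theta_L\}$, each bidder can choose a set $Y$ of blue spare elements so that $\langle r(Y)\rangle\le\eta\theta$ and $\langle F(X\mid Y)\rangle\le2\eta\theta$.*

PROOF. Let $\Phi_z(\Lambda)=\langle\max_E\,[F(E)-\Lambda r(E)]\rangle$, where $E$ ranges over sets of blue elements of $z$ columns. This is nonnegative and nonincreasing in $\Lambda$.

We first show that $\Phi_{z'}(1)\le2$. Consider the algorithm in which a bidder, with a small probability $\nu'$, trades her whole reference column for a maximizer $E$ at $\Lambda=1$. Take $q_e=0$ on the primary column and $q_e=r^i_j$ on $E$. Lemmas 2.2 and 2.4 give $\langle(1-\nu'z')F(E)-r(E)\rangle\le1+o(1)$. Since $\langle F(E)\rangle\le z'$, a small enough $\nu'$ gives the bound.

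Let $\Lambda_s=\eta/(J\theta_s)\ge1$. Some $s\in\{1,\dots,L\}$ has $\Phi_{z'}(\Lambda_{s-1})-\Phi_{z'}(\Lambda_s)\le2/L$. Let $\theta=\theta_s$, and let $Y$ be a maximizer at $\Lambda_s$ in the spare columns. Evaluating $Y$ at $\Lambda_{s-1}=\Lambda_s/4$ shows that $\frac34\Lambda_s\langle r(Y)\rangle\le2/L$. Hence $\langle r(Y)\rangle\le\eta\theta$.

The function $F-\Lambda_sr$ is submodular and vanishes at $\emptyset$. Deleting a random one of $z'+1$ columns from a maximizer therefore loses, in expectation, at most a $1/(z'+1)$ fraction of its value. So
$$\Phi_{z'+1}(\Lambda_s)-\Phi_{z'}(\Lambda_s)\le\Phi_{z'}(\Lambda_s)/z'\le2/z'\le\eta\theta .$$
Swapping the colors of the primary elements preserves the joint distribution. Thus $\langle F(X\cup Y)-\Lambda_sr(X\cup Y)\rangle\le\Phi_{z'+1}(\Lambda_s)$. It follows that $\langle F(X\mid Y)\rangle\le\Lambda_s\langle r(X)\rangle+\eta\theta\le2\eta\theta$. $\square$

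PROOF OF THEOREM 3.1. Pass to a subsequence on which Lemma 3.4 gives the same $\theta$, and let $\nu=\theta^3$. Consider the following algorithm.

(1) With probability $\nu$, a bidder is a source and makes the trade $(X,Y)$.

(2) With probability $\theta/2$, she is a *collector*. She has her reference column as primary column, and $1/\theta$ spare columns. She makes the trade $(T,S)$ with $T=T(\nu)$. The set $S$ consists of the red elements $e\in G\cap H(\nu)$ for which every earlier source with an entry above $\lambda w_e$ on the item of $e$ is $\alpha$-recent.

Sources place spare bids only on blue items, and collectors only on red items. We apply Lemma 2.4 to each role separately.

**Sources.** Take $q_e=0$ on $X$, and $q_e=r^i_j+\min(h_e,w_e)$ on $Y$. Lemma 2.3(b) with $s=1$, summed over all $z'$ spare columns, gives $\langle q(Y)\rangle\le\eta\theta+2z'\nu$. By (3) and Lemma 3.4, the surplus of the sources is at least
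$$-\nu\big(\nu z'\theta/\alpha+2\eta\theta+\eta\theta+2z'\nu\big)-o(1)\ge-4\eta\theta\nu-o(1).$$
The last step holds for small $\theta_0$, because $z'\nu\le4^{L+1}\theta^2/\eta$.

**Collectors.** By Lemma 2.3(a), (b), (e) and the Cauchy–Schwarz inequality,
$$\widehat{\mathrm E}\,\mu_{\rm old}(\lambda,\alpha)\le\sqrt{2/\lambda}\,\sqrt{4\alpha/\lambda}+o(1)=\delta t+o(1).$$
So the recency condition removes expected weight at most $\delta t\nu+o(1)$ from $G\cap H(\nu)$. The colors are independent of $T$ and of the remaining set. By submodularity, keeping the red elements retains at least half of $R$ in expectation. Lemma 3.3 therefore gives
$$\langle R(T,S)\rangle\ge\tfrac{31}2\,\delta t\nu-o(1).$$

Let $e\in S$ be a non-duplicate, so that its item $j$ is red. Let $k$ be an earlier source with entry $w'>\lambda w_e$ on $j$. Then $\rho^k_j\le\theta/\alpha$ by (R3), and $r^k_j\le8\theta w_e\le8\theta w'/\lambda$. Her primary element on $j$ is thus either a duplicate or a member of $X$. In both cases she did not bid on $j$. So we may take $q_e=8\theta w_e+\min(h_e,\lambda w_e)$ on $S$, and (4) gives $\langle q(S)\rangle\le2\delta t\nu$.

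For $e\in T$, take $q_e=(1-\delta)w_e$ if some source who claims $e$ actually bid her entry on $j$, and $q_e=0$ otherwise. A claiming source $k$ fails to bid her entry only if $\rho^k_j\le\theta/\alpha$, or if one of her spare columns has an entry above $(1-\delta)w_e$ on $j$. Both events are independent of the claim. By Lemma 2.3(d),
$$\langle w(T)-q(T)\rangle\le t\nu\Big(\delta+\frac\theta\alpha+z'\,\widehat{\mathrm E}\max_{k<i}x_k\big(j,(1-\delta)w\big)\Big)\le2\delta t\nu+o(1).$$
The surplus of the collectors is therefore at least
$$\frac\theta2\Big(\frac12\cdot\frac{31}2-4\Big)\delta t\nu-o(1)\ge\delta t\theta\nu-o(1).$$

The remaining bidders have nonnegative expected surplus. Since $4\eta=\delta t/2$, the total is at least $\delta t\theta^4/2-o(1)$. This contradicts Lemma 2.2. So the sequence of Lemma 2.1 does not exist, and the theorem follows. $\square$

## 4. AN UPPER BOUND FOR COVERAGE VALUATIONS

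THEOREM 4.1. *For $c>\frac{17}{32}$, no randomized algorithm for SWM with online bidders is $c$-competitive, even with unrestricted computation and even if all valuations are weighted coverage functions.*

The notation in this section is independent of Sections 2 and 3.

### 4.1. The Instance

Fix an integer $k\ge2$. Let $N=k(k+1)$, $\tau=k^2$ and $B=\binom{N-1}{k-1}$. There are $C=(k+1)B$ subsets of $[N]$ of size $k$. Exactly $B$ of them contain a given point.

**Items.** An item is a sequence of $\tau$ such $k$-subsets, so $m=C^\tau$. A *market of height $t$* is a set of $C^t$ items obtained by fixing coordinates $t+1,\dots,\tau$. Its *children* are the $C$ markets obtained by also fixing coordinate $t$, and we index them by that coordinate. Draw $d_1,\dots,d_\tau\in[N]$ independently and uniformly. An item *dies* at the first stage $t$ for which its $t$-th coordinate contains $d_t$. It is *alive* until then.

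**Bidders.** In stage $t=1,\dots,\tau$, one bidder arrives for each market of height $t$ and each $(k-1)$-subset $v$ of $[N]$. For each $d\notin v$, she has a *bundle* consisting of the items of child $v\cup\{d\}$ that are alive after stage $t-1$. If she holds a fraction $y_d$ of each bundle, her value is
$$C^{t-1}\Big(1-\prod_{d\notin v}(1-y_d)\Big).$$
This is a weighted coverage function. Its universe consists of the tuples with one item from each bundle, and an item covers the tuples that contain it. The valuations of stage $t$ depend only on $d_1,\dots,d_{t-1}$.

**The optimum.** In each market of height $t$, exactly $B$ bidders have $d_t\notin v$. Give each of them her bundle in child $v\cup\{d_t\}$. These bundles are disjoint, and their items die at stage $t$. Every stage thus yields $V=m/(k+1)$, and $\mathrm{OPT}\ge\tau V$.

### 4.2. Analysis

For $p\ge0$, define
$$c_p(y)=\int_0^y\max(s,p)\,ds,\qquad g(p)=\frac{(1-p^2)^+}2,\qquad\phi(p)=\max_{0\le s\le1}\Big[ps+\frac{1-s^2}2\Big].$$
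Thus $\phi(p)=(1+p^2)/2$ for $p\le1$, and $\phi(\frac14)=\frac{17}{32}$. The function $c_p$ will bound from below the cost of taking a fraction $y$ of a bundle.

LEMMA 4.2. *For $p\ge\frac14$ and finitely many $y_l\in[0,1]$, we have $1-\prod_l(1-y_l)\le g(p)+\sum_lc_p(y_l)$.*

PROOF. For $p\ge1$ this is the union bound. For $p\le1$ we must show that
$$\prod_l(1-y_l)+\sum_lc_p(y_l)\ge\frac{1+p^2}2 .$$
If $\sum_ly_l\le p$, the left side is at least $1-(1-p)\sum_ly_l\ge1-p+p^2$, which suffices. Otherwise, at each $p'\in[\frac14,p]$, the derivative of the left side with respect to the parameter is $\sum_l\min(y_l,p')\ge p'$. So we may assume $p=\frac14$.

Suppose some $y_l$, say $y_1$, is at least $\frac34$. Then the left side is at least
$$(1-y_1)\Big(1-\sum_{l>1}y_l\Big)+\frac{y_1^2}2+\frac1{32}+\frac14\sum_{l>1}y_l\ge1-y_1+\frac{y_1^2}2+\frac1{32}\ge\frac{17}{32}.$$

Otherwise consider $c_{1/4}(y)+0.21\ln(1-y)$ on $[0,\frac34]$. Its derivative is positive on $(0,0.16)$ and $(0.3,0.7)$, and nonpositive elsewhere. So its minimum is at $0$, $0.3$ or $0.75$. The values there are $0$, $0.07625+0.21\ln0.7>0$ and $0.3125+0.21\ln0.25>0$. The function is therefore nonnegative. Writing $\prod_l(1-y_l)=e^{-x}$, the left side is at least
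$$e^{-x}+0.21x\ge0.21(1-\ln0.21)>0.537>\tfrac{17}{32}.\qquad\square$$

Fix any final allocation, and a market $M$ of height $t$. The *bidders of $M$* are those who arrived for $M$ or one of its descendants. The *live items of $M$* are its items that are alive after stage $t$. Let $W(M)$ be the total value of the bidders of $M$ for the live items of $M$ that they hold. Let $u(M)$ be the fraction of those items that they hold.

LEMMA 4.3. *For every market $M$ and every $p\ge\frac14$,*
$$\frac{W(M)}{|M|}+p\,(1-u(M))\le\phi(p).$$
*In particular, $W(M)\le\frac{17}{32}|M|$.*

PROOF. We use induction on the height $t$. A market of height $0$ has no bidders, and $p\le\phi(p)$.

For $t\ge1$, let $M_l$ range over the $kB$ children that do not contain $d_t$. Only the $B$ bidders of stage $t$ with $d_t\notin v$ have bundles in these children. Let $y_{v,l}$ be the fraction that bidder $v$ holds of her bundle in $M_l$, or $0$ if she has no bundle there. Put $Y_l=\sum_vy_{v,l}$ and $p'=p(k+1)/k$. The left side of the claim is at most
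$$\frac1C\left[\sum_l\Big(\frac{W(M_l)}{|M_l|}+p'\big(1-u(M_l)-Y_l\big)\Big)+\sum_v\Big(1-\prod_l(1-y_{v,l})\Big)\right].$$

Since $1-u(M_l)-Y_l\ge0$, we may increase $p'$ to $p_l=\max(p',Y_l)$ in the $l$-th term. By induction, that term is at most $\phi(p_l)-p_lY_l=\phi(p')-c_{p'}(Y_l)$. The function $c_{p'}$ is convex and vanishes at $0$, so $c_{p'}(Y_l)\ge\sum_vc_{p'}(y_{v,l})$. By Lemma 4.2, the whole expression is at most
$$\frac{k\,\phi(p')+g(p')}{k+1}.$$
With $s=\min(p',1)$, this equals $ps+(1-s^2)/2$, which is at most $\phi(p)$. $\square$

PROOF OF THEOREM 4.1. Split the items that a bidder of stage $t$ holds in her bundles into those that die at stage $t$ and the rest. By subadditivity, we may bound the values of the two parts separately.

Consider the first part. In each market of height $t$, there are $\binom{N-1}{k-2}\le B/k$ bidders with $d_t\in v$. Over all these markets, they contribute at most $V/k$. Any other bidder $v$ contributes at most $C^{t-1}$ times the fraction of bundle $v\cup\{d_t\}$ that she holds at the end of stage $t$, since she can only lose items afterwards.

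The holdings at the end of stage $t$ are independent of $d_t$. Within one market, the fractions held sum to at most $C$ over all pairs $(v,d)$. Those with $d=d_t$ therefore sum to at most $C/N=B/k$ in expectation. So the first parts have expected value at most $2V/k$ per stage.

The items in a bidder's second part agree in all coordinates after $t$. Hence they all die at one later stage $t'$, or they never die. In the former case, their value is counted in $W(M)$ for a market $M$ of height $t'-1$ whose coordinate $t'$ contains $d_{t'}$. For each $t'$, these markets have total size $V$. In the latter case, their value is counted in $W$ of the market of height $\tau$, which has size $(k+1)V$.

By Lemma 4.3, the expected welfare of any algorithm is at most
$$\tau V\Big(\frac{17}{32}+\frac2k\Big)+(k+1)V .$$
Since $\mathrm{OPT}\ge\tau V$ and $\tau=k^2$, the theorem follows by letting $k\to\infty$. $\square$

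*Remark* 4.4. The same instance shows why Section 3 must use submodularity beyond the existence of supporting bids. Replace $1-\prod_d(1-y_d)$ by the XOS function $\max_dy_d$. Since $y-c_p(y)\le g(p)$ for all $p\ge0$, the analogues of Lemmas 4.2 and 4.3 hold for all $p\ge0$. The upper bound then becomes $\phi(0)=\frac12$.

## REFERENCES

CHAWLA, S. AND DANG, T. 2026. Single-sample prophet inequalities: A combinatorial to single-item reduction. arXiv:2610.03660.

DEVANUR, N. R., HUANG, Z., KORULA, N., MIRROKNI, V. S., AND YAN, Q. 2016. Whole-page optimization and submodular welfare maximization with online bidders. *ACM Trans. Econ. Comput. 4,* 3.

DOBZINSKI, S., NISAN, N., AND SCHAPIRA, M. 2005. Approximation algorithms for combinatorial auctions with complement-free bidders. In *STOC*.

FAHRBACH, M., HUANG, Z., TAO, R., AND ZADIMOGHADDAM, M. 2022. Edge-weighted online bipartite matching. *J. ACM 69,* 6.

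FARHADI, A. AND HAJIAGHAYI, M. 2026. A 0.6-competitive algorithm for edge-weighted online bipartite matching with free disposal. arXiv:2611.06896.

FEIGE, U. AND VONDRÁK, J. 2010. The submodular welfare problem with demand queries. *Theory of Computing 6*.

FELDMAN, J., KORULA, N., MIRROKNI, V. S., MUTHUKRISHNAN, S., AND PÁL, M. 2009. Online ad assignment with free disposal. In *WINE*.

KAPRALOV, M. 2013. Better bounds for matchings in the streaming model. In *SODA*.

KAPRALOV, M., POST, I., AND VONDRÁK, J. 2013. Online submodular welfare maximization: Greedy is optimal. In *SODA*.

KESSELHEIM, T., MOLINARO, M., PATTON, K., AND SINGLA, S. 2026. Work on a minimax framework for online algorithms, as cited in [Farhadi and Hajiaghayi 2026].

KORULA, N., MIRROKNI, V., AND YAN, Q. 2012. Page-based ad allocation and submodular welfare maximization with online bidders. Manuscript.

KOZIK, J. AND MATECKI, G. 2014. A lazy approach to on-line bipartite matching. arXiv:1410.3764.

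MIRROKNI, V. S., SCHAPIRA, M., AND VONDRÁK, J. 2008. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *ACM EC*.

SCHRIJVER, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

TANG, Z. G., WU, J., AND WU, H. 2022. (Fractional) online stochastic matching via fine-grained offline statistics. In *STOC*.

YAO, A. C.-C. 1977. Probabilistic computations: Toward a unified measure of complexity. In *FOCS*.
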